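# A Short Proof of Observability Blocking for Double-Integrator and Higher Order Integrator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that state feedback can make any selected mode of a controllable integrator network unobservable at $m$ measurement nodes, using $m+2$ actuation nodes and keeping every eigenvalue. The open-loop eigenvectors retained in the theorem of Tran and Al Maruf are retained here as well. The proof consists of two dimension counts and invokes no eigenstructure-assignment or pole-placement theorem. The same argument covers all integrator orders, defective eigenvalues, and the sparser design in which $m$ is replaced by the size of a separating cutset. For order at least two, it needs one actuation node fewer.

## I. Introduction

A network operator may wish to prevent an adversary who monitors a few nodes from reconstructing the network state. Observability-blocking control does this by hiding one mode from the monitored nodes, without moving any eigenvalue. Al Maruf and Roy developed such controls for networks with scalar node states [2]. Tran and Al Maruf [1] treated double-integrator networks (DIN) and higher order networks. Their main theorem concerns a controllable DIN with non-defective eigenvalues. It asserts that $m+2$ actuation nodes can hide any nonzero eigenvalue from $m$ measurement nodes, while all eigenvalues and a specified set of eigenvectors are preserved.

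The existing proof has several layers. Reference [1] invokes the design theorem of [2], which separates cases according to whether a modified modal matrix is singular. That theorem invokes surgical eigenstructure assignment [3], which in turn invokes multi-input pole placement [4]. The cutset version also needs a transfer lemma and a spectral theorem for grounded Laplacians [5]. The recent extension to partial state measurements [6] again relies on [2] to preserve the full spectrum.

This paper replaces the whole chain with two lemmas proved by elementary linear algebra. Its contributions are the following:

1) A single self-contained argument yields the controllers of Theorems 1–4 of [1]. The hidden eigenvector is sought on one side of the cutset from the outset, so no transfer lemma is needed. The remaining eigenvector equations are solved only modulo the vectors already chosen, so no modal matrix has to be repaired.

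2) The argument applies to every eigenvalue of a controllable network, with no assumption of non-defectiveness, strong connectivity or positive weights. For order at least two, $|\mathcal V_{cut}|+1$ actuation nodes suffice, and in particular $m+1$ do. Reference [1] obtains this count when all eigenvalues are real.

3) The main theorem of [1] also names a particular algorithm for computing the gain. We prove this clause for distinct eigenvalues. We show by example that it can fail for repeated non-defective eigenvalues, although the required gain still exists.

Several ingredients come from earlier work. The null-space description of assignable eigenvectors is Moore's [7]. Its use for blocking, including the extra actuation node for a complex first-order mode, is from [2], and the block form of the eigenvectors is from [1]. The conclusion of Lemma 2 is a known consequence of pole placement [3], [8]. Our direct proof of it follows the idea of Schur-type algorithms, which place one eigenvalue or conjugate pair at a time [9]–[11]. Eising [12] gave an earlier proof of pole placement that avoids canonical forms.

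Section II sets up the problem, and Section III contains the complete proof. Section IV works out two examples, and Section V concludes.

## II. Problem Formulation

Consider a network of $n$ nodes, each an integrator of order $N\ge1$. The DIN is the case $N=2$. The dynamics are

$$s^{(N)}=-L_0s-L_1\dot s-\cdots-L_{N-1}s^{(N-1)}+\hat Bu ,$$

where $s(t)\in\mathbb R^n$ and the columns of $\hat B$ are the indicator vectors of $q$ distinct actuation nodes. The $L_j$ are real $n\times n$ matrices whose off-diagonal entries vanish outside the edges of the network graph. They may be Laplacians, but need not be. With the state $x=(s,\dot s,\dots,s^{(N-1)})$ of dimension $\nu=Nn$, the model is $\dot x=Ax+Bu$, $y=Cx$, where

$$A=\begin{bmatrix}0&I&&\\ &\ddots&\ddots&\\ &&0&I\\ -L_0&-L_1&\cdots&-L_{N-1}\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \vdots\\0\\ \hat B\end{bmatrix},\tag{1}$$

and $C$ reads all $N$ states of each of $m$ measurement nodes. The pair $(A,B)$ is *controllable* if no proper $A$-invariant subspace of $\mathbb C^\nu$ contains $\operatorname{im}B$.

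A *separating cutset* is given by a partition of the nodes into sets $\mathcal V_1,\mathcal V_{cut},\mathcal V_2$ such that $\mathcal V_1$ has no measurement node, $\mathcal V_2$ has no actuation node, and no edge joins $\mathcal V_1$ and $\mathcal V_2$. We write $c=|\mathcal V_{cut}|$. The measurement nodes themselves always form such a cutset, with $\mathcal V_2=\emptyset$ and $c=m$.

Let $\chi_M$ denote the characteristic polynomial of $M$. Given an eigenvalue $\lambda$ of $A$, we seek a real feedback $u=Fx$ such that $\chi_{A+BF}=\chi_A$ and $\lambda$ is *unobservable*. The latter means that $(A+BF)\hat v=\lambda\hat v$ and $C\hat v=0$ for some $\hat v\ne0$.

A set or subspace is *self-conjugate* if it is closed under complex conjugation. Every self-conjugate subspace has a real basis. We put $\varphi_\mu(t)=t-\mu$ for real $\mu$, and $\varphi_\mu(t)=(t-\mu)(t-\bar\mu)$ otherwise. Thus $\varphi_\mu$ divides every real polynomial that vanishes at $\mu$.

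## III. Main Results

We first find the vector to be hidden. We then show how to complete a partly specified gain without changing the spectrum. The theorem combines the two steps.

### A. A Blocking Vector from a Network Cutset

Call $(\hat v,z)$ a *blocking pair* for $\lambda$ if

$$\hat v\neq0,\qquad (A-\lambda I)\hat v+Bz=0,\qquad C\hat v=0,\tag{2}$$

where $\hat v$ and $z$ are real if $\lambda$ is real, and $\hat v,\bar{\hat v}$ are linearly independent otherwise.

**Lemma 1:** *Let $\lambda\in\mathbb C$. Assume $q\ge c+1$, and assume $q\ge c+2$ if $N=1$ and $\lambda$ is not real. Then $\lambda$ has a blocking pair.*

**Proof:** Put $P(t)=t^NI+\sum_{j<N}t^jL_j$, and consider

$$P(\lambda)s=\hat Bz,\qquad s\text{ supported on }\mathcal V_1.\tag{3}$$

The rows indexed by $\mathcal V_2$ read $0=0$. This leaves $|\mathcal V_1|+c$ equations in $|\mathcal V_1|+q$ unknowns, so the solution space has dimension at least $q-c$. Since $\hat B$ is injective, $s$ determines $z$, and every nonzero solution has $s\neq0$. By (1), the vector $\hat v=(s,\lambda s,\dots,\lambda^{N-1}s)$ then satisfies (2).

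If $\lambda$ is real, take a real solution. If $\lambda$ is not real and $N\ge2$, any nonzero solution works. Indeed, $\bar{\hat v}=\alpha\hat v$ would give $\bar s=\alpha s$ and $\bar\lambda\bar s=\alpha\lambda s$, so that $\bar\lambda=\lambda$.

If $\lambda$ is not real and $N=1$, there are two independent solutions $s',s''$. Either one of them is independent of its conjugate, or both can be rescaled to be real, in which case $s'+is''$ works. $\Box$

### B. Restoring the Open-Loop Eigenvalues

A *partial gain* is a linear map $F:W\to\mathbb C^q$, defined on a self-conjugate subspace $W\subseteq\mathbb C^\nu$, that commutes with conjugation and satisfies $(A+BF)W\subseteq W$. Let $p_F$ be the characteristic polynomial of $A+BF$ on $W$. It has real coefficients.

**Lemma 2:** *Assume that $(A,B)$ is controllable. Every partial gain for which $p_F$ divides $\chi_A$ extends to a real gain matrix with $\chi_{A+BF}=\chi_A$.*

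**Proof:** We use induction on $d=\nu-\dim W$. Put $g=\chi_A/p_F$, a real monic polynomial of degree $d$, and put $S=W+\operatorname{im}B$. Note that $S$ is self-conjugate and $AW\subseteq S$.

Suppose $S=\mathbb C^\nu$, which includes the case $d=0$. Extend a basis of $W$ by real vectors $x_1,\dots,x_d$. A suitable real value of $Fx_k$ makes $(A+BF)x_k$ equal, modulo $W$, to any real vector we choose. We can therefore make $A+BF$ act on $\mathbb C^\nu/W$ as the companion matrix of $g$. Then $\chi_{A+BF}=p_Fg=\chi_A$.

Now suppose $S\ne\mathbb C^\nu$. Take a root $\mu$ of $g$, and let

$$E=\{x:(A-\mu I)x\in S\}.$$

This space is defined by $\nu-\dim S$ equations, so $\dim E\ge\dim S$. Also $E\neq S$, since otherwise $S$ would be a proper $A$-invariant subspace containing $\operatorname{im}B$. Hence there are $x$ and $u$ with

$$x\notin S,\qquad (A-\mu I)x+Bu\in W.\tag{4}$$

If $\mu$ is real, pass to the real or the imaginary part of $(x,u)$ to get a real solution of (4). If $\mu$ is not real, then $x,\bar x$ are independent modulo $W$. Otherwise $\bar x\in\mathbb Cx+W\subseteq E$, so $(A-\mu I)\bar x\in S$. Conjugating gives $(A-\bar\mu I)x\in S$, and subtracting $(A-\mu I)x\in S$ gives $x\in S$, a contradiction.

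In both cases we may set $Fx=u$ and $F\bar x=\bar u$. By (4), $(A+BF)x\equiv\mu x$ and $(A+BF)\bar x\equiv\bar\mu\bar x$ modulo $W$. So we obtain a partial gain on $W+\operatorname{span}\{x,\bar x\}$ with polynomial $p_F\varphi_\mu$. This polynomial divides $\chi_A$, and the induction hypothesis applies. $\Box$

### C. Observability-Blocking Controllers

**Theorem 1:** *Consider the model (1) with a separating cutset of size $c$, and let $\lambda$ be any eigenvalue of $A$. Assume that: 1) $(A,B)$ is controllable, and 2) $q\ge c+1$, with $q\ge c+2$ if $N=1$ and $\lambda$ is not real. Then some real gain $F$ makes $\lambda$ unobservable and satisfies $\chi_{A+BF}=\chi_A$.*

*More precisely, let $(\hat v,z)$ be any blocking pair for $\lambda$, and put $H=\operatorname{span}\{\hat v,\bar{\hat v}\}$. Let $U$ be any self-conjugate $A$-invariant subspace such that $U\cap H=\{0\}$ and $\lambda$ is an eigenvalue of $A$ on $\mathbb C^\nu/U$. Then $F$ can be chosen with $F\hat v=z$ and $F=0$ on $U$.*

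**Proof:** A blocking pair exists by Lemma 1, and $U=\{0\}$ is always admissible. Define $F$ on $W=U\oplus H$ by

$$F|_U=0,\qquad F\hat v=z,\qquad F\bar{\hat v}=\bar z.\tag{5}$$

By (2), this is a partial gain with $p_F=\chi_{A|U}\,\varphi_\lambda$. The real polynomial $\chi_A/\chi_{A|U}$ vanishes at $\lambda$, so $p_F$ divides $\chi_A$. Extend $F$ by Lemma 2. Then $\chi_{A+BF}=\chi_A$, $(A+BF)\hat v=\lambda\hat v$ and $C\hat v=0$. $\Box$

To compare with [1], we recall which eigenvectors are retained there. Let $A$ be non-defective, with a self-conjugate eigenbasis $V_0$ in which $v_p$ belongs to $\lambda$. Replace $v_p$ by $\hat v$, and also $\bar v_p$ by $\bar{\hat v}$ if $\lambda$ is not real. Then $V_1$ denotes a largest self-conjugate, linearly independent subset of the resulting set that contains $\hat v$.

**Corollary 1** (the controllers of [1, Theorems 1–4]): *Let $N\ge1$, let $(A,B)$ be controllable, and let $\lambda$ be any eigenvalue of $A$. If $q\ge m+2$ or $q\ge|\mathcal V_{cut}|+2$, then some real gain makes $\lambda$ unobservable and preserves all eigenvalues with their multiplicities. If $A$ is non-defective, the gain can also be chosen to preserve the eigenvectors in $V_0\cap V_1$, for any blocking pair and any choice of $V_1$.*

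**Proof:** The first claim is Theorem 1 with $c=m$ or $c=|\mathcal V_{cut}|$. For the second, let $U$ be spanned by $V_1\setminus\{\hat v,\bar{\hat v}\}$. This space is self-conjugate and $A$-invariant, and $U\cap H=\{0\}$ because $V_1$ is independent. Since $v_p\notin U$, $\lambda$ is an eigenvalue of $A$ on $\mathbb C^\nu/U$. Theorem 1 now gives a gain with $A+BF=A$ on $U$. $\Box$

Two remarks complete the comparison with [1].

1) Algorithm 1 of [1] seeks to complete $V_1$ to a self-conjugate basis. For each eigenvalue $\lambda_k$ whose eigenvector was discarded, it needs a vector $v_k$ with $(A-\lambda_kI)v_k+Bz_k=0$ for some $z_k$. It then returns $ZV^{-1}$, where $V$ lists the basis and $Z$ the corresponding inputs. If the eigenvalues are distinct, the gain $F$ of Corollary 1 is such an output: extend $V_1$ to a self-conjugate eigenbasis $V$ of $A+BF$, and put $Z=FV$. Every output of that algorithm makes $A+BF$ diagonalizable. Example 2 shows that this can be impossible for repeated non-defective eigenvalues. The procedure in the Appendix has no such restriction.

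2) If $N\ge2$ and the $L_j$ are Laplacians, then $A$ is always defective. Indeed, with $\mathbf 1$ the all-ones vector, $A$ maps $(0,\mathbf 1,0,\dots)$ to $(\mathbf 1,0,\dots)$, and maps the latter to $0$. The non-defective hypothesis can therefore hold only for the more general couplings that [1] admits in a remark. For defective eigenvalues, [1] refers to modifications outlined in [2]. Theorem 1 covers them directly.

## IV. Numerical Examples

**Example 1.** Take the DIN on the path $1$–$2$–$3$, with $L_0=L_1=L$ the unit-weight Laplacian. Actuate nodes 1 and 2 and measure node 3, so that $q=m+1$. The matrix $L$ has eigenvalues $0,1,3$, and

$$\chi_A=t^2(t^2+t+1)(t^2+3t+3).$$

Let $\lambda$ be a root of $t^2+t+1$. Equation (3) has the solution $s=(1,0,0)$, $z=(0,-1-\lambda)$. Let $U$ consist of the states whose position and velocity both lie in the span of $(1,1,1)$ and $(1,-2,1)$. Then (5) already determines the gain:

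$$u_1=0,\qquad u_2=-(s_1-s_3)-(\dot s_1-\dot s_3).$$

The closed loop is $\ddot s=-L'(s+\dot s)$, where

$$L'=\begin{bmatrix}1&-1&0\\0&2&-2\\0&-1&1\end{bmatrix}.$$

The eigenvalues of $L'$ are again $0,1,3$. Its eigenvector for $1$ is $(1,0,0)$, so $\lambda$ is hidden from node 3.

**Example 2.** Take a DIN with $n=4$, $L_0=5I-\mathbf 1\mathbf 1^T$ and $L_1=0$. Actuate nodes 1, 2, 3 and measure node 4, so that $q=m+2$. The matrix $A$ is non-defective, with simple eigenvalues $\pm i$ and triple eigenvalues $\pm i\sqrt5$. The fourth row of $P(t)$ is $(-1,-1,-1,t^2+4)$, which never vanishes. So $[P(t)\ \ \hat B]$, and hence $[A-tI\ \ B]$, has full row rank for every $t$. The pair $(A,B)$ is therefore controllable by the Popov–Belevitch–Hautus test. Select $\lambda=i$.

For any gain, a closed-loop eigenvector with eigenvalue $\mu$ has the form $(s,\mu s)$, and the equation of node 4 gives

$$(\mu^2+5)s_4=\mathbf 1^Ts.$$

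Thus all eigenvectors for $\pm i\sqrt5$, and all unobservable eigenvectors, lie in the six-dimensional space $W$ of states whose position and velocity each sum to zero. A diagonalizable closed loop with the original spectrum would have six independent eigenvectors for $\pm i\sqrt5$. An unobservable eigenvector for $i$ would be a seventh independent vector in $W$. Hence Algorithm 1 of [1] cannot be completed.

Theorem 1 still applies. Solve (3) with $s=(1,-1,0,0)$ and $z=(4,-4,0)$, and let $U$ be the orthogonal complement of $H$ in $W$. One step of Lemma 2, with $\mu=i\sqrt5$, $x=(\mathbf 1,\mu\mathbf 1)$ and $u=(0,0,-16)$, gives

$$u_1=-u_2=2(s_1-s_2),\qquad u_3=-4(s_1+s_2+s_3+s_4).$$

The closed loop is $\ddot s=-Ms$, where

$$M=\begin{bmatrix}2&1&-1&-1\\1&2&-1&-1\\3&3&8&3\\-1&-1&-1&4\end{bmatrix}.$$

Like $L_0$, this matrix has eigenvalues $1,5,5,5$. Its eigenvector for $1$ is $(1,-1,0,0)$, so $\pm i$ are hidden from node 4.

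## V. Conclusions

Spectrum-preserving observability blocking in a controllable integrator network follows from two dimension counts. The first produces a hidden eigenvector on one side of a cutset, and the second restores the remaining eigenvalues in turn. For order at least two, one more actuation node than the size of the cutset suffices for every mode. The construction does not bound the size of the gain, and using its free choices to reduce the gain is a natural next question.

## Appendix

**Algorithm A: Observability blocking under the assumptions of Theorem 1**

1) Select an eigenvalue $\lambda$, and obtain a blocking pair from (3) as in Lemma 1.

2) Choose a subspace $U$ as in Theorem 1, and define $F$ on $W=U\oplus H$ by (5).

3) While $W+\operatorname{im}B\ne\mathbb C^\nu$, take a root $\mu$ of $\chi_A/p_F$ and solve (4), with $x,u$ real if $\mu$ is real. Set $Fx=u$ and $F\bar x=\bar u$, and adjoin $x,\bar x$ to $W$.

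4) Extend $F$ so that $A+BF$ acts on $\mathbb C^\nu/W$, in a real basis, as the companion matrix of $\chi_A/p_F$.
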